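\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title[A phase transition at four assets]{Long-run risk-sensitive portfolio optimisation with random trading times: a phase transition at four assets}
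\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the long-run risk-sensitive portfolio problem in calendar time for a long-only investor with risk parameter $\gamma<0$, who pays proportional transaction costs and trades at renewal times independent of the prices. Log-prices form a L\'evy process satisfying an integrability and a non-lattice condition. For Poisson times of intensity $\rho$, the optimal rate is at most $\lambda_0+\rho/|\gamma|$, where $\lambda_0$ is the buy-and-hold rate. We prove that this bound is the exact value precisely for $\rho\le\rho_c$, and that the threshold $\rho_c$ is positive if and only if the static portfolio defining $\lambda_0$ contains at least four assets. We also find the critical exponents. Below $\rho_c$, the ergodic Bellman equation has no solution, the optimal certainty equivalent of log-wealth gains a logarithmic term, and long-horizon trades are governed by a different equation with a Cobb--Douglas source. In Black--Scholes markets, the four-asset criterion remains valid when some assets can be traded freely at all times, these being counted as one.

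\bigskip
\noindent\textbf{Keywords:} risk-sensitive control; illiquidity; proportional transaction costs; phase transition; pinning model; turnpike

\bigskip
\noindent\textbf{MSC2020 subject classifications:} 91G10, 93E20, 60K05, 90C40
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

The subject of this paper is an investor who holds $d$ assets, cannot sell short, pays proportional transaction costs, and may trade only at exogenous random times $0=\tau_0<\tau_1<\ldots$. Writing $W(T)$ for the portfolio value at time $T$, the objective is the risk-sensitive growth rate of \citet{BP99},
\begin{equation}\label{eq:crit}
\liminf_{T\to\infty}\frac1T\,\mu^\gamma[\ln W(T)],\qquad \mu^\gamma[Z]:=\frac1\gamma\ln\E[e^{\gamma Z}],\quad \gamma<0.
\end{equation}
We ask how much the trading opportunities are worth.

Suppose that the log-returns $r(t)$ form a L\'evy process. An investor who never rebalances can earn the rate
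\begin{equation}\label{eq:lambda0}
\lambda_0:=\max_{\pi\in\cS}\mu^\gamma[\langle\pi,r(1)\rangle],
\end{equation}
where $\cS$ is the simplex of portfolio weights. If the opportunities form a Poisson process of intensity $\rho$, then with probability $e^{-\rho T}$ none arrives in $(0,T]$. This single scenario shows that the optimal rate $\lambda$ is at most $\lambda_0+\rho/|\gamma|$. Our main result says when this crude bound is the true value. Let $k$ be the number of assets with positive weight at the maximiser in~\eqref{eq:lambda0}. Under the integrability and non-lattice conditions of Section~\ref{S:prelim}, the identity
\begin{equation}\label{eq:main}
\lambda=\lambda_0+\frac{\rho}{|\gamma|}
\end{equation}
holds for \emph{all} sufficiently small $\rho$ if $k\ge4$, and for \emph{no} $\rho>0$ if $k\le3$. We call the range of validity of~\eqref{eq:main} the \emph{frozen phase}. Transaction costs affect where this phase ends, but not the value inside it.

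The number four comes from P\'olya's recurrence theorem. After an exponential change of measure, the relative log-prices of the $k$ assets form a centred L\'evy process in dimension $k-1$. The losses that matter for a buy-and-hold portfolio occur when these assets do equally badly, that is, when this process is near the origin. The process is transient exactly when $k\ge4$.

Trading at Poisson times was studied by \citet{RZ02}, \citet{Mat03}, and \citet{APW14}, and jointly with proportional costs by \citet{GC24} and \citet{GK26}. These models have one illiquid risky asset, which is too few for the transition. With continuous trading and proportional costs, the long-run problem for one stock reduces to a scalar equation, see \citet{GGMS14}. For two stocks, \citet{JKO26} construct the ergodic eigenpair and, under an interior condition, prove that it governs long-horizon trading. The risk-sensitive optimality equation for finite semi-Markov decision chains is treated in \citet{CCC16}. On infinite state spaces, such equations may have to be replaced by inequalities, see \citet{Jas07} and \citet{Cav10}.

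The mechanism behind~\eqref{eq:main} is known in statistical physics. For a strategy that resets the portfolio to fixed weights at no cost, $\E[W(T)^\gamma]$ satisfies the renewal equation of the homogeneous pinning model. The transition, the exponents, and the delocalised phase of that model are classical, see \citet{Fis84}, \citet{Gia07}, and \citet{CKMV09}. \citet{HT17} used this correspondence for uncontrolled reset processes, and \citet{Ich13} found dimension-dependent transitions in ergodic control of diffusions. What we add is that diversification generates the pinning exponent, and that the whole picture survives optimisation under transaction costs. The renewal equation then becomes a non-linear equation for functions on $\cS$.

Our starting point is the work of \citet{JS26}, which extends the discrete-time study of \citet{PS23}. They consider the same market, but evaluate wealth at $\tau_n$ and normalise by $\E[\tau_n]$. Under their integrability assumptions, the resulting Bellman equation is always solvable. For random waiting times, their criterion differs from~\eqref{eq:crit}. For instance, with a Poisson clock, a bank account paying $r_0>0$ has value $r_0$ under~\eqref{eq:crit} and value $\frac{\rho}{|\gamma|}\ln(1+|\gamma|r_0/\rho)$ under theirs. We borrow their description of the costs and their fixed-point argument. Under the standing assumptions of Section~\ref{S:prelim}, we obtain the following results.

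\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Arbitrary waiting times.} Theorem~\ref{th:value} gives the optimal value of~\eqref{eq:crit}, an optimal strategy, and a necessary and sufficient condition for solvability of the Bellman equation. If the waiting times have no exponential moment, buy-and-hold is optimal.
\item \textbf{The transition.} For Poisson times, Theorem~\ref{th:poisson} shows that~\eqref{eq:main} holds exactly for $\rho\le\rho_c$, that $\rho_c>0$ exactly for $k\ge4$, and that the Bellman equation is solvable exactly for $\rho\ge\rho_c$. Theorem~\ref{th:exponents} gives the critical behaviour for every $k$.
\item \textbf{A different turnpike.} For Poisson times with $\rho<\rho_c$, Theorem~\ref{th:frozen} determines the optimal value of $\mu^\gamma[\ln W(T)]$ up to $o(1)$. It contains the term $\frac{k-1}{2|\gamma|}\ln T$. The limiting trades come from an inhomogeneous Bellman equation, which is solvable exactly when the ergodic one is not. Theorem~\ref{th:gap} shows that the criterion is then determined by scenarios with one trading freeze of length $T-O(1)$.
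\item \textbf{Liquid assets and large markets.} For Black--Scholes prices and Poisson times, Theorem~\ref{th:liquid} extends the four-asset criterion to markets with a freely traded segment. In an exchangeable Black--Scholes market with $d\to\infty$, the frozen phase fills the whole range of intensities for which illiquidity matters; see Example~\ref{ex:large}.
\end{enumerate}

Section~\ref{S:prelim} sets up the problem, and Section~\ref{S:general} solves it for general waiting times. Section~\ref{S:poisson} establishes the transition, and Section~\ref{S:frozen} describes the frozen phase. Section~\ref{S:liquid} adds liquid assets, and Section~\ref{S:examples} contains examples.

\section{Preliminaries}\label{S:prelim}

We fix $\gamma<0$ and put $q:=|\gamma|$. We write $x\cdot y$ for the component-wise product of vectors, $\one$ for the vector of ones, and $\|\cdot\|$ for the supremum norm on $\cS:=\{\pi\in\R^d_+\colon\langle\pi,\one\rangle=1\}$. The set of strictly positive weights is $\cS_0$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on time or on the portfolio. We write $A\asymp B$ if $cB\le A\le CB$.

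Let $r(t)\in\R^d$ be the vector of log-returns over $[0,t]$. Set $R(t):=e^{r(t)}$ and $R(t_1,t_2):=e^{r(t_2)-r(t_1)}$, component-wise. The trading times are $\tau_0=0$ and $\tau_n=\eta_1+\dots+\eta_n$, and $N(T):=\max\{n\colon\tau_n\le T\}$. The following conditions are in force throughout.

\begin{enumerate}
\item[($\mathcal A1$)] (Increments). The process $r$ is a L\'evy process.
\item[($\mathcal A2$)] (Waiting times). The variables $\eta_n$ are i.i.d., with law $F$ on $(0,\infty)$, and independent of $r$.
\item[($\mathcal A3$)] (Integrability). $\E[|r(1)|^2e^{\gamma r_i(1)}]<\infty$ for $i=1,\dots,d$.
\item[($\mathcal A4$)] (Non-lattice returns). $|\E[e^{\mathrm i\langle\theta,r(1)\rangle}]|<1$ whenever $\theta\ne0$ and $\langle\theta,\one\rangle=0$.
\end{enumerate}

No moments of $\eta_1$ or $R(\eta_1)$ are required. Condition ($\mathcal A4$) concerns relative prices only, so one asset may be riskless. It is implied by the full-support condition of \citet{JS26}.

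Purchases and sales of asset $i$ are charged at rates $c_i^+,c_i^-\in[0,\bar c]$, where $\bar c<1$. By Lemma~3.1 of \citet{JS26}, a self-financing change of weights from $\pi$ to $\pi'$ multiplies wealth by
\begin{equation}\label{eq:s}
s(\pi,\pi')=\min_{b\in\prod_i[-c_i^-,c_i^+]}\frac{\langle\one+b,\pi\rangle}{\langle\one+b,\pi'\rangle}\in[\bar s,1],\qquad\bar s:=\frac{1-\bar c}{1+\bar c},
\end{equation}
and $s$ is Lipschitz. Thus $1\le s^\gamma\le K:=\bar s^{\,\gamma}$.

Let $\cH_n$ be generated by $\eta_1,\dots,\eta_n$ and the prices up to $\tau_n$. A strategy $\Pi$ is a sequence of $\cH_n$-measurable post-trade weights $\pi(\tau_n)\in\cS$. Starting from $W(0-)=1$ and $\pi(0-)=\pi$, for $t\in[\tau_n,\tau_{n+1})$ we have
\begin{align*}
W(t)&=W(\tau_n-)\,s(\pi(\tau_n-),\pi(\tau_n))\,\langle\pi(\tau_n),R(\tau_n,t)\rangle,\\
\pi(t)&=G(\pi(\tau_n),R(\tau_n,t)),\qquad G(x,y):=x\cdot y/\langle x,y\rangle.
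\end{align*}
The same formulas with $t=\tau_{n+1}$ give the pre-trade values $W(\tau_{n+1}-)$ and $\pi(\tau_{n+1}-)$. We denote~\eqref{eq:crit} by $J(\Pi,\pi)$. Its ergodic Bellman equation, for a measurable $v\colon\cS\to\R$ and a constant $\lambda$, is
\begin{equation}\label{eq:Bellman}
v(\pi)=\sup_{\pi'\in\cS}\Big(\ln s(\pi,\pi')+\mu^\gamma\big[\ln\langle\pi',R(\eta_1)\rangle-\lambda\eta_1+v(G(\pi',R(\eta_1)))\big]\Big),
\end{equation}
where $\mu^\gamma$ may take the value $-\infty$. The equation of \citet{JS26} has $\lambda\E[\eta_1]$ in place of $\lambda\eta_1$.

By ($\mathcal A3$) and ($\mathcal A4$), the map $\pi\mapsto\E[e^{\gamma\langle\pi,r(1)\rangle}]$ is finite, continuous, and strictly convex on $\cS$. Hence~\eqref{eq:lambda0} has a unique maximiser $\pi^*$. We call the assets it holds the \emph{core}, and set
\[
I:=\{i\colon\pi_i^*>0\},\qquad k:=|I|,\qquad a:=\frac{k-1}2,\qquad D(x):=\prod_{i\in I}x_i^{\gamma\pi_i^*}.
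\]
On $\cS$, the Cobb--Douglas function $D$ takes values in $[1,\infty]$.

Every function $h$ on $\cS$ is identified with its \emph{lift} $h(x):=\langle x,\one\rangle^\gamma h(x/\langle x,\one\rangle)$, $x\in\R^d_+\setminus\{0\}$. Define the semigroup
\[
P_th(x):=e^{-\gamma\lambda_0t}\,\E[h(x\cdot R(t))],\qquad g_t(x):=P_t1(x)=e^{-\gamma\lambda_0t}\,\E[\langle x,R(t)\rangle^\gamma].
\]
By convexity, $\langle\pi,R(t)\rangle^\gamma\le\sum_i\pi_iR_i(t)^\gamma$, and each $R_i^\gamma$ is a martingale up to an exponential factor. So $g_t\le e^{Ct}$ on $\cS$, and by uniform integrability $(t,\pi)\mapsto P_th(\pi)$ is continuous for continuous $h$. Finally, let $X(t):=e^{-\gamma\lambda_0t}W(t)^\gamma$. Then
\begin{equation}\label{eq:JX}
J(\Pi,\pi)=\lambda_0-\frac1q\limsup_{T\to\infty}\frac1T\ln\E[X(T)].
\end{equation}
Conditioning on the sequence $(\tau_n)$ gives, for every strategy,
\begin{equation}\label{eq:apriori}
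\E[X(T)]\le e^{CT}\,\E[K^{N(T)+1}],\qquad \E[X(\tau_n-)1_{\{\tau_n\le T\}}]\le e^{CT}K^n\,\Pb[\tau_n\le T].
\end{equation}
Since $\Pb[\tau_n\le T]\le e^{\beta T}\E[e^{-\beta\eta_1}]^n$ for every $\beta>0$, the first bound is finite and the second tends to $0$ as $n\to\infty$.

\section{Solution for general waiting times}\label{S:general}

We first describe what happens between trades, then what happens at a trade, and finally combine the two.

\subsection{Buy-and-hold portfolios}

Let $\Q$ be the law on the path space of $r$ whose density up to time $t$ is $e^{\gamma\langle\pi^*,r(t)\rangle-\gamma\lambda_0t}$. Put $Y(t):=r(t)-\langle\pi^*,r(t)\rangle\one$. By homogeneity,
\begin{equation}\label{eq:PQ}
P_th(x)=\E_\Q[h(x\cdot e^{Y(t)})].
\end{equation}
Under $\Q$, both $r$ and $Y$ are L\'evy processes, square integrable by ($\mathcal A3$). Let $\bar y:=\E_\Q[Y(1)]$. Differentiating in~\eqref{eq:lambda0} at $\pi^*$ towards the $i$th vertex gives $\bar y_i\le0$. Since $\langle\pi^*,\bar y\rangle=0$, we get
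\begin{equation}\label{eq:drift}
\bar y_i=0\quad(i\in I),\qquad \bar y_i\le0\quad(i\notin I).
\end{equation}
The process $Y$ lives in $E\times\R^{d-k}$, where $E:=\{y\in\R^I\colon\sum_i\pi_i^*y_i=0\}$ has dimension $k-1$. Every non-zero linear functional on this space, applied to $Y(1)$, gives a variable of the form in ($\mathcal A4$). Hence $Y(1)$ is non-lattice under $\Q$ and has a non-singular covariance on this space. For $y\in E$, we regard $e^y$ as a vector in $\R^d_+$ with zero coordinates outside $I$. If $k=1$, then $dy$ is the unit mass on $E=\{0\}$.

\begin{lemma}\label{lm:LLT}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is $c_0>0$ such that, for every continuous $h$ on $\cS$ and $\pi\in\cS_0$,
\[
\lim_{t\to\infty}t^aP_th(\pi)=\ell(h)D(\pi),\qquad \ell(h):=c_0\int_Eh(e^y)\,dy.
\]
\item For all $t\ge0$ and $\pi\in\cS$,
\[
c(1+t)^{-a}\le g_t(\pi)\le C\big(\min_{i\in I}\pi_i\big)^\gamma(1+t)^{-a}.
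\]
\item There is $\delta>0$ such that $g_t(\pi)\ge ce^{\delta t}$ whenever $\pi_i=0$ for some $i\in I$.
\end{enumerate}
\end{lemma}

In particular, every buy-and-hold portfolio containing the core earns the rate $\lambda_0$, and every other one earns less.

\begin{proof}
We use the classical Fourier proof of the local limit theorem, cf.\ \citet{Sto65} and \citet[Chapter~10]{Bre68}, localising only the core coordinates.

(i) Write $Y=(Y',Y'')\in E\times\R^{d-k}$, let $\bar y''$ be the drift of $Y''$, and set $Z(t):=(Y''(t)-\bar y''t)/\sqrt t$. Let $\mathfrak n$ be the centred Gaussian density with the $\Q$-covariance of $Y(1)$. Identify $E$ isometrically with $\R^{k-1}$, and in these coordinates put
\[
\phi(y):=\prod_{j=1}^{k-1}\Big(\frac{\sin^2y_j}{y_j^2}+\frac{\sin^2(y_j+1)}{(y_j+1)^2}\Big)\ge c\prod_{j=1}^{k-1}\frac1{1+y_j^2}.
\]
Then $\phi(y)=\int\hat\phi(\theta)e^{\mathrm i\langle\theta,y\rangle}d\theta$ with $\hat\phi$ continuous and compactly supported. For fixed $\zeta$ and $\xi$, a change of variables gives
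\begin{multline*}
t^a\,\E_\Q\big[\phi(Y'(t))e^{\mathrm i\langle\zeta,Y'(t)\rangle+\mathrm i\langle\xi,Z(t)\rangle}\big]\\
=\int\hat\phi\big(\theta/\sqrt t-\zeta\big)\,\E_\Q\big[e^{\mathrm i\langle\theta,Y'(t)\rangle/\sqrt t+\mathrm i\langle\xi,Z(t)\rangle}\big]\,d\theta.
\end{multline*}
The non-lattice property and the non-singular covariance yield $|\E_\Q[e^{\mathrm i\langle w,Y(t)\rangle}]|\le e^{-ct|w|^2}$ for $w$ in any bounded subset of $E\times\R^{d-k}$. So, for $t\ge1$, the integrand is dominated by $Ce^{-c|\theta|^2}$. By the central limit theorem and Fourier inversion, the integral tends to
\[
\iint e^{\mathrm i\langle\zeta,y\rangle+\mathrm i\langle\xi,v\rangle}\phi(y)\,\mathfrak n(0,v)\,dy\,dv.
\]
L\'evy's continuity theorem now gives the weak convergence of finite measures
\begin{equation}\label{eq:weak}
t^a\phi(y)\,\Q[Y'(t)\in dy,\,Z(t)\in dv]\ \Longrightarrow\ \phi(y)\,\mathfrak n(0,v)\,dy\,dv.
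\end{equation}

In the original coordinates, $\max_{i\in I}y_i\ge c|y|$ on $E$. Thus, for every $y''$,
\begin{equation}\label{eq:dom}
|h(\pi\cdot e^{(y,y'')})|\le\|h\|\big(\min_{i\in I}\pi_i\big)^\gamma e^{-c|y|}\le C\|h\|\big(\min_{i\in I}\pi_i\big)^\gamma\phi(y).
\end{equation}
Let $O:=\{v\colon v_j<0\text{ for all }j\notin I\text{ with }\bar y_j=0\}$, and fix $\pi\in\cS_0$. The functions $h(\pi\cdot e^{(y,\bar y''t+\sqrt t\,v)})/\phi(y)$ of $(y,v)$ are uniformly bounded by~\eqref{eq:dom}. By~\eqref{eq:drift}, they converge to $h(\pi\cdot e^y)1_O(v)/\phi(y)$, locally uniformly outside the hyperplanes $\{v_j=0\}$. Hence~\eqref{eq:PQ} and~\eqref{eq:weak} give
\[
t^aP_th(\pi)\to c_0\int_Eh(\pi\cdot e^y)\,dy,\qquad c_0:=\int_O\mathfrak n(0,v)\,dv>0,
\]
with $c_0=\mathfrak n(0)$ if $k=d$. Finally, $(\ln\pi_i)_{i\in I}$ is the sum of a vector in $E$ and the constant vector with entries $\sum_{i\in I}\pi_i^*\ln\pi_i$. Translation invariance and homogeneity turn the limit into $\ell(h)D(\pi)$.

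(ii) The upper bound follows from~\eqref{eq:dom}, the convergence of total masses in~\eqref{eq:weak}, and the boundedness of $\phi$. For the lower bound, $g_t(\pi)\ge g_t(\one)=d^\gamma g_t(\one/d)$. The last function is positive and continuous in $t$, and (i) applies to it.

(iii) Remove asset $i$ from the market. By uniqueness of $\pi^*$, the rate~\eqref{eq:lambda0} of the smaller market is some $\lambda_0'<\lambda_0$. The lower bound in (ii) for that market gives $g_t(\pi)\ge c(1+t)^{-d/2}e^{q(\lambda_0-\lambda_0')t}$.
\end{proof}

\subsection{The rebalancing operator}

For $H\colon\cS\to(0,\infty]$, put
\[
\cM H(\pi):=\inf_{\pi'\in\cS}s(\pi,\pi')^\gamma H(\pi').
\]
If $H$ is lower semicontinuous, the infimum is attained and has a Borel selector. Let $\cV$ be the family of lower semicontinuous $H\colon\cS\to(0,\infty]$ whose lift is non-increasing in each coordinate. It contains $1$ and $D$. By Fatou's lemma, it is stable under $P_t$, sums, and integrals with respect to a parameter. Infinite values cannot be avoided, in view of Lemma~\ref{lm:LLT}(iii).

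\begin{lemma}\label{lm:M}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The operator $\cM$ is monotone and positively homogeneous, and $\cM H+\beta\le\cM(H+\beta)\le\cM H+K\beta$ on $\cS$ for constants $\beta\ge0$.
\item If $0<\inf H<\infty$, then $\cM H\in\cV$ and $\inf H\le\cM H\le K\inf H$. Moreover, $\ln\cM H$ is Lipschitz with a constant $L$ independent of $H$.
\item Let $H_n,H\in\cV$. If $\limsup H_n\le H$ on $\cS_0$, then $\limsup\cM H_n\le\cM H$. If $\liminf H_n\ge H$ on $\cS_0$, then $\liminf\cM H_n\ge\cM H$ and
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}H_n(\pi'_n)\ge H(\pi')\quad\text{whenever }\pi_n'\to\pi'\text{ in }\cS.
\end{equation}
If $H_n\to H$ on $\cS_0$ and $H\not\equiv\infty$, then $\cM H_n\to\cM H$ uniformly. In this case, limit points of minimisers for $\cM H_n(\pi)$ are minimisers for $\cM H(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) and the bounds in (ii) follow from $1\le s^\gamma\le K$. The Lipschitz property is inherited from $\ln s$. By~\eqref{eq:s}, the map $x\mapsto\langle x,\one\rangle s(x/\langle x,\one\rangle,\pi')$ is non-decreasing, so $\cM H\in\cV$.

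For (iii), let $\pi'_\varepsilon:=(1-\varepsilon)\pi'+\varepsilon\one/d\in\cS_0$. Monotonicity gives $H(\pi'_\varepsilon)\le(1-\varepsilon)^\gamma H(\pi')$. So the infimum defining $\cM H$ may be taken over $\cS_0$, and the first claim follows. If $\pi_n'\to\pi'$, then $(1-\varepsilon)\pi_n'\le\pi'_\varepsilon$ for large $n$, and hence $H_n(\pi_n')\ge(1-\varepsilon)^qH_n(\pi'_\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain~\eqref{eq:liminf} from the lower semicontinuity of $H$. Applying~\eqref{eq:liminf} to convergent subsequences of minimisers gives the lower bound for $\cM H_n$ and the claim on limit points. Uniformity follows from (ii).
\end{proof}

\subsection{The optimal value and the Bellman equation}

For $z\in\R$, define
\[
\cG_zh:=\int_0^\infty e^{zt}P_th\,F(dt),\qquad m(z):=\E[e^{z\eta_1}(1+\eta_1)^{-a}],
\]
and let $\rho:=\sup\{z\colon\E[e^{z\eta_1}]<\infty\}\in[0,\infty]$. For Poisson times, $\rho$ is the intensity. With $h=e^{\gamma v}$ and $z=q(\lambda-\lambda_0)$, Equation~\eqref{eq:Bellman} reads
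\begin{equation}\label{eq:Bellman2}
h=\cM\cG_zh.
\end{equation}
By Lemma~\ref{lm:M}(ii), any solution is continuous. If $m(z)=\infty$, then Lemma~\ref{lm:LLT}(ii) gives $\cG_zh\equiv\infty$ for every positive continuous $h$. In that case we set $\kappa(z):=\infty$.

\begin{proposition}\label{pr:eigen}
If $m(z)<\infty$, there exist $\kappa(z)\in(0,\infty)$ and a finite continuous $h_z\in\cV$ with $\cM\cG_zh_z=\kappa(z)h_z$. For every positive continuous $h$,
\begin{equation}\label{eq:CW}
\min_\cS\frac{\cM\cG_zh}{h}\le\kappa(z)\le\max_\cS\frac{\cM\cG_zh}{h}.
\end{equation}
In particular,
\begin{equation}\label{eq:kappa}
\min_\cS\cG_z1\le\kappa(z)\le K\min_\cS\cG_z1,\qquad\kappa(z)\asymp m(z).
\end{equation}
The map $\kappa\colon\{z\in\R\colon z\le\rho\}\to(0,\infty]$ is continuous and strictly increasing, and $\kappa(z)=\infty$ for $z>\rho$.
\end{proposition}

\begin{proof}
The existence argument is that of \citet[Theorem~3.10]{JS26}. The map $\mathcal T\varphi:=\ln\cM\cG_ze^\varphi$ is finite by Lemma~\ref{lm:LLT}(ii). It is monotone and commutes with constants, so it is non-expansive. By Lemma~\ref{lm:M}(ii), $\varphi\mapsto\mathcal T\varphi-\mathcal T\varphi(\pi^*)$ preserves the compact convex set of $L$-Lipschitz functions vanishing at $\pi^*$. Schauder's theorem gives the eigenpair.

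Let $\theta:=\max(h_z/h)$. Then $\kappa(z)h_z\le\theta\,\cM\cG_zh$. Evaluating this at a point where $h_z=\theta h$ gives the upper bound in~\eqref{eq:CW}, and the lower bound is symmetric. The choice $h=1$ and Lemma~\ref{lm:LLT}(ii) give~\eqref{eq:kappa}, and hence also the last claim.

For $z<z'\le\rho$, Lemma~\ref{lm:LLT}(ii) gives $\cG_{z'}h_z\ge\cG_zh_z+\beta$ with some $\beta>0$. Thus $\kappa(z')>\kappa(z)$ by Lemma~\ref{lm:M}(i) and~\eqref{eq:CW}. Now let $z_n\to z$ with $z_n\le\rho$. If $m(z)=\infty$, then $m(z_n)\to\infty$ by Fatou's lemma, so $\kappa(z_n)\to\infty$. Otherwise, $\cG_{z_n}h_z\to\cG_zh_z$ on $\cS_0$ by dominated convergence. Then $\kappa(z_n)\to\kappa(z)$ by Lemma~\ref{lm:M}(iii) and~\eqref{eq:CW}.
\end{proof}

Since $m(z)$ tends to $0$ as $z\to-\infty$ and to $\infty$ as $z\to\infty$, the number
\[
z^*:=\sup\{z\colon\kappa(z)\le1\}\le\rho
\]
is finite. By continuity, either $\kappa(z^*)=1$, or $z^*=\rho$ and $\kappa(\rho)<1$.

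\begin{theorem}\label{th:value}
Assume \textup{($\mathcal A1$)--($\mathcal A4$)}. Then $0\le z^*\le\rho$ and
\[
\sup_\Pi J(\Pi,\pi)=\lambda:=\lambda_0+z^*/q,\qquad\pi\in\cS.
\]
If $z^*=0$, it is optimal to buy and hold $\pi^*$. If $z^*>0$, the stationary strategy given by any Borel selector for $\cM\cG_{z^*}h_{z^*}$ is optimal and satisfies $\E[W(T)^\gamma]\le Ce^{\gamma\lambda T}$. Equation~\eqref{eq:Bellman} has a solution if and only if $\kappa(z^*)=1$, and then its constant is $\lambda$.
\end{theorem}

\begin{proof}
The last statement follows from~\eqref{eq:Bellman2}, \eqref{eq:CW}, and the strict monotonicity of $\kappa$. For $z$ with $\kappa(z)<\infty$, put $M_n:=e^{z\tau_n}X(\tau_n-)h_z(\pi(\tau_n-))$. For every strategy,
\begin{equation}\label{eq:mart}
\E[M_{n+1}\mid\cH_n]=e^{z\tau_n}X(\tau_n-)\,s(\pi(\tau_n-),\pi(\tau_n))^\gamma\,\cG_zh_z(\pi(\tau_n))\ge\kappa(z)M_n,
\end{equation}
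with equality for a selector.

\medskip
\textsc{Step 1.} We show that $J(\Pi,\pi)\le\lambda$. By Lemma~\ref{lm:LLT}(ii), we have $\E[X(T)]\ge c(1+T)^{-a}\Pb[\eta_1>T]$. Since $\limsup T^{-1}\ln\Pb[\eta_1>T]=-\rho$, formula~\eqref{eq:JX} settles the case $z^*=\rho$. Otherwise, take $z\in(z^*,\rho)$, so that $1<\kappa(z)<\infty$. Lemma~\ref{lm:LLT}(ii) and~\eqref{eq:mart} give
\begin{align*}
\E\int_{\tau_n}^{\tau_{n+1}}e^{zt}X(t)\,dt&=\E\Big[e^{z\tau_n}X(\tau_n)\int_0^\infty e^{zt}\,\Pb[\eta_1>t]\,g_t(\pi(\tau_n))\,dt\Big]\\
&\ge c\,\E[M_n]\ge cM_0.
\end{align*}
Hence $\int_0^\infty e^{zt}\E[X(t)]\,dt=\infty$. The integrand is locally bounded by~\eqref{eq:apriori}, so $\limsup T^{-1}\ln\E[X(T)]\ge-z$. Letting $z\downarrow z^*$ completes this step. Since buying and holding $\pi^*$ earns $\lambda_0$, we also get $z^*\ge0$ and the claim for $z^*=0$.

\medskip
\textsc{Step 2.} Let $z=z^*>0$ and use a selector. Then $(M_n)$ is a non-negative supermartingale, and $N(T)+1$ is a finite $(\cH_n)$-stopping time. Put $\vartheta:=\tau_{N(T)+1}-T$. Conditioning on $(\tau_n)$ and on the prices up to $T$, we obtain
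\begin{align*}
M_0\ge\E[M_{N(T)+1}]&=e^{zT}\,\E\big[X(T)\,e^{z\vartheta}P_\vartheta h_z(\pi(T))\big]\\
&\ge c\,e^{zT}\,\E[X(T)]\,\inf_{t\ge0}e^{zt}(1+t)^{-a}.
\end{align*}
The infimum is positive, so $\E[X(T)]\le Ce^{-zT}$, as claimed.
\end{proof}

\begin{remark}\label{rm:heavy}
If the waiting times have no exponential moment, as for Pareto or log-normal laws, then $\rho=0$. So buy-and-hold is optimal, even without costs. For integrable log-returns, $\lambda_0\le\max_i\E[r_i(1)]$ for all $\gamma<0$. Hence, in this case, the value cannot converge as $\gamma\uparrow0$ to a Kelly rate that exceeds this maximum. This contrasts with Corollary~4.2 of \citet{JS26}.
\end{remark}

\section{Poisson trading times and the phase transition}\label{S:poisson}

From now on, $F$ is the exponential law with parameter $\rho\in(0,\infty)$. For $f\ge0$, put
\[
\cU_fh:=\int_0^\infty e^{-ft}P_th\,dt,\qquad\nu(f):=\int_0^\infty e^{-ft}(1+t)^{-a}\,dt.
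\]
Then $\cG_z=\rho\,\cU_{\rho-z}$. Hence $\kappa(z)=\rho\chi(\rho-z)$, where $\chi(f)\in(0,\infty]$ is the eigenvalue of $\cM\cU_f$ and does not depend on $\rho$. By Proposition~\ref{pr:eigen}, $\chi$ is continuous and strictly decreasing on $[0,\infty)$, and $\chi\asymp\nu$. We define the critical intensity and its cost-free counterpart by
\[
\rho_c:=\frac1{\chi(0)},\qquad \rho_c^0:=\Big(\min_{\pi\in\cS}\int_0^\infty e^{-\gamma\lambda_0t}\,\E[\langle\pi,R(t)\rangle^\gamma]\,dt\Big)^{-1}.
\]

\begin{theorem}\label{th:poisson}
Assume \textup{($\mathcal A1$)--($\mathcal A4$)}, with Poisson trading times of intensity $\rho$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We have $\bar s^{\,q}\rho_c^0\le\rho_c\le\rho_c^0<\infty$, and $\rho_c>0$ if and only if $k\ge4$.
\item If $\rho\le\rho_c$, then $\lambda=\lambda_0+\rho/q$.
\item If $\rho>\rho_c$, then $\lambda=\lambda_0+(\rho-f(\rho))/q$, where $f(\rho)>0$ is the unique root of $\rho\chi(f)=1$.
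\item The Bellman equation~\eqref{eq:Bellman} has a solution if and only if $\rho\ge\rho_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds in (i) are~\eqref{eq:kappa} at $z=\rho$. Moreover, $\chi(0)\asymp\nu(0)$ is finite if and only if $a>1$, that is, $k\ge4$. Since $\kappa(\rho)=\rho\chi(0)$, we have $z^*=\rho$ for $\rho\le\rho_c$ and $z^*=\rho-f(\rho)$ otherwise. Also, $\kappa(z^*)=1$ exactly when $\rho\ge\rho_c$. The remaining claims follow from Theorem~\ref{th:value}.
\end{proof}

The size of the core also determines how the value leaves the line~\eqref{eq:main}.

\begin{theorem}\label{th:exponents}
In the setting of Theorem~\ref{th:poisson}, let $\ell_*:=\ell(\cM D)$. As $\varepsilon:=\rho-\rho_c\downarrow0$,
\[
\begin{array}{llll}
k=1\colon& f(\rho)\sim\ell_*\rho,&\qquad k=4\colon& f(\rho)\asymp\varepsilon^2,\\[2pt]
k=2\colon& f(\rho)\sim(\Gamma(\tfrac12)\ell_*\rho)^2,&\qquad k=5\colon& f(\rho)\asymp\varepsilon/\ln(1/\varepsilon),\\[2pt]
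k=3\colon& \ln f(\rho)\sim-1/(\ell_*\rho),&\qquad k\ge6\colon& f(\rho)\asymp\varepsilon.
\end{array}
\]
In particular, $\rho\mapsto\lambda$ is differentiable at $\rho_c$ for $k\in\{4,5\}$, but not for $k\ge6$.
\end{theorem}

\begin{proof}
By the properties of $\chi$, we have $f(\rho)\downarrow0$ as $\rho\downarrow\rho_c$.

Let $k\le3$ and $h:=\cM D$. As $f\downarrow0$, we have $\nu(f)\to\infty$, so Lemma~\ref{lm:LLT}(i) gives $\cU_fh/\nu(f)\to\ell_*D$ on $\cS_0$. By Lemma~\ref{lm:M}(iii), $\cM\cU_fh/\nu(f)\to\ell_*h$ uniformly. Thus $\chi(f)\sim\ell_*\nu(f)$ by~\eqref{eq:CW}. For $k=1,2,3$, the function $\nu(f)$ is asymptotic to $1/f$, $\Gamma(\frac12)f^{-1/2}$, and $\ln(1/f)$, respectively. It remains to solve $\rho\chi(f)=1$.

Let $k\ge4$, let $h$ satisfy $\cM\cU_0h=\chi(0)h$, and put $\omega(f):=\nu(0)-\nu(f)$. By Lemma~\ref{lm:LLT}(ii), $\cU_0h\ge\cU_fh+c\,\omega(f)$. Hence
\begin{equation}\label{eq:up}
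\cM\cU_fh\le\chi(0)h-c\,\omega(f).
\end{equation}
For $0\le f\le\delta$, with $\delta$ from Lemma~\ref{lm:LLT}(iii), all minimisers for $\cM\cU_fh$ therefore lie in
\begin{equation}\label{eq:compact}
\mathcal C:=\{\pi'\in\cS\colon\cU_\delta h(\pi')\le\chi(0)\|h\|\}.
\end{equation}
This set is compact by lower semicontinuity. By Lemma~\ref{lm:LLT}(iii), it does not meet the faces $\{\pi_i'=0\}$, $i\in I$. So $g_t\le C(1+t)^{-a}$ on $\mathcal C$, and thus $\cU_0h\le\cU_fh+C\omega(f)$ on $\mathcal C$. This gives
\begin{equation}\label{eq:down}
\cM\cU_fh\ge\chi(0)h-C\omega(f),\qquad f\le\delta.
\end{equation}
By~\eqref{eq:CW}, \eqref{eq:up}, and~\eqref{eq:down}, we have $\chi(0)-\chi(f)\asymp\omega(f)$ for $f\le\delta$. Therefore $\omega(f(\rho))\asymp1/\rho_c-1/\rho\asymp\varepsilon$. Finally, $\omega(f)$ is of order $f^{1/2}$ for $k=4$, of order $f\ln(1/f)$ for $k=5$, and of order $f$ for $k\ge6$.
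\end{proof}

The frozen phase also yields an explicit solution of the downside-risk problem, studied for frictionless factor models by \citet{HNS10}, at the target rate that corresponds to $\gamma$.

\begin{corollary}\label{cor:shortfall}
In the setting of Theorem~\ref{th:poisson}, let $\rho\le\rho_c$ and suppose that $r(1)$ is not concentrated on an affine hyperplane. Then, for $x:=\E_\Q[\langle\pi^*,r(1)\rangle]$,
\[
\lim_{T\to\infty}\frac1T\ln\inf_\Pi\Pb[W(T)\le e^{xT}]=-\rho-q(\lambda_0-x),
\]
and the stationary strategy of Theorem~\ref{th:value} attains this rate.
\end{corollary}

\begin{proof}
For that strategy, Markov's inequality bounds the probability by $Ce^{-q(\lambda-x)T}$. Conversely, let
\[
A_T:=\big\{\max_ir_i(T)\le xT,\ \langle\pi^*,r(T)\rangle\ge xT-\sqrt T\big\}.
\]
By~\eqref{eq:drift}, $\E_\Q[r_i(1)]\le x$ for all $i$. The central limit theorem gives $\Q[A_T]\ge c$ for large $T$, so $\Pb[A_T]\ge ce^{-q(\lambda_0-x)T-q\sqrt T}$. On $A_T\cap\{\eta_1>T\}$, every strategy has $W(T)\le e^{xT}$.
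\end{proof}

\section{Long-horizon asymptotics in the frozen phase}\label{S:frozen}

For $\rho<\rho_c$, there is no ergodic Bellman function to which finite-horizon solutions could converge. In this section we find what replaces it. Put
\[
u_T(\pi):=e^{\rho T}\inf_\Pi\E[X(T)].
\]

\begin{lemma}\label{lm:DP}
The function $u$ is the unique non-negative continuous solution of
\begin{equation}\label{eq:DP}
u_T=\cM H_T,\qquad H_T:=g_T+\rho\int_0^TP_tu_{T-t}\,dt.
\end{equation}
A strategy is optimal for the horizon $T$ if and only if, almost surely on $\{\tau_n\le T\}$, each $\pi(\tau_n)$ is a minimiser for $\cM H_{T-\tau_n}(\pi(\tau_n-))$.
\end{lemma}

\begin{proof}
The operator $\cM$ is $K$-Lipschitz in the supremum norm, and $\|P_th\|\le e^{Ct}\|h\|$. So Picard iteration gives a unique non-negative continuous solution of~\eqref{eq:DP}; call it $u$ for the moment. By~\eqref{eq:DP} and~\eqref{eq:apriori}, the sequence
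\begin{equation}\label{eq:Z}
Z_n:=X(T)1_{\{\tau_n>T\}}+X(\tau_n-)e^{-\rho(T-\tau_n)}u_{T-\tau_n}(\pi(\tau_n-))1_{\{\tau_n\le T\}}
\end{equation}
is an $(\cH_n)$-submartingale. It is a martingale exactly when minimisers are used. By~\eqref{eq:apriori} again, $\E[Z_n]\to\E[X(T)]$. Since $Z_0=e^{-\rho T}u_T(\pi)$, both claims follow.
\end{proof}

The limiting object is the inhomogeneous Bellman equation
\begin{equation}\label{eq:w}
w=\cM\big(D+\rho\,\cU_0w\big).
\end{equation}
Its source $D$ is the value of a portfolio at the start of a very long freeze, by Lemma~\ref{lm:LLT}(i). The second term accounts for the possibility that the freeze starts after a later trade.

\begin{theorem}\label{th:frozen}
In the setting of Theorem~\ref{th:poisson}, Equation~\eqref{eq:w} has a positive continuous solution $w$ if and only if $\rho<\rho_c$. In that case $w$ is unique, and the following statements hold.
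\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The constant $A:=\ell(1)+\rho\int_0^\infty\ell(u_t)\,dt$ is finite and, uniformly in the initial weights $\pi$, as $T\to\infty$,
\[
\sup_\Pi\mu^\gamma[\ln W(T)]=\Big(\lambda_0+\frac\rho q\Big)T+\frac{k-1}{2q}\ln T-\frac1q\ln\big(Aw(\pi)\big)+o(1).
\]
\item As $T\to\infty$, every limit point of the optimal first post-trade weights minimises $s(\pi,\cdot)^\gamma(D+\rho\,\cU_0w)$. If $k=d$, this minimiser is unique, so these weights converge.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $D\ge1$, a solution of~\eqref{eq:w} satisfies $w\ge1+\rho\,\cM\cU_0w$. This forces $\rho\chi(0)<1$ by~\eqref{eq:CW}. From now on, let $\rho<\rho_c$, so that $a>1$ and $\kappa:=\rho\chi(0)<1$.

\medskip
\textsc{Step 1.} We show that
\begin{equation}\label{eq:order}
u_T\asymp(1+T)^{-a}.
\end{equation}
The lower bound follows from $u_T\ge\min g_T$. For the upper bound, let $\cM\cU_0h=\chi(0)h$ and let $\hat\pi$ be a corresponding selector. It takes values in the set~\eqref{eq:compact}. So the positive linear operators
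\[
\mathcal L_t\varphi(\pi):=\rho\,s(\pi,\hat\pi(\pi))^\gamma P_t\varphi(\hat\pi(\pi))
\]
satisfy $\int_0^\infty\mathcal L_th\,dt=\kappa h$ and $\mathcal L_th\le C(1+t)^{-a}h$. Using $\hat\pi$ in~\eqref{eq:DP}, we get
\begin{equation}\label{eq:lin}
u_T\le C(1+T)^{-a}h+\int_0^T\mathcal L_tu_{T-t}\,dt.
\end{equation}
Integrating over $T\in[0,T']$ shows that $\bar u:=\int_0^{T'}u_T\,dT$ satisfies $\|\bar u/h\|\le C+\kappa\|\bar u/h\|$, with $C$ independent of $T'$. Since $\max u_T\le K\min u_T$, it follows that $\int_0^\infty\|u_T\|\,dT<\infty$.

Choose $\varepsilon\in(0,1)$ with $\kappa(1-\varepsilon)^{-a}<1$, and put $\beta(T):=\sup_{t\le T}(1+t)^a\|u_t/h\|$. Splitting the integral in~\eqref{eq:lin} at $\varepsilon T$ gives
\[
(1+T)^a\|u_T/h\|\le C+\kappa(1-\varepsilon)^{-a}\beta(T)+C\varepsilon^{-a}\int_0^\infty\|u_t\|\,dt.
\]
Hence $\beta$ is bounded, which proves~\eqref{eq:order}. Also $A<\infty$, because $\ell(u_t)\le\ell(1)\|u_t\|$.

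\medskip
\textsc{Step 2.} We prove a comparison principle. If positive continuous functions satisfy
\begin{equation}\label{eq:subsuper}
w_1\le\cM(D+\rho\,\cU_0w_1),\qquad w_2\ge\cM(D+\rho\,\cU_0w_2),
\end{equation}
then $w_1\le w_2$. Indeed, suppose that $\theta:=\max(w_1/w_2)>1$. Lemma~\ref{lm:M}(i) and $D\ge1$ give
\[
\theta w_2\ge\cM(\theta D+\rho\,\cU_0w_1)\ge w_1+\theta-1.
\]
This is false at a point where $w_1=\theta w_2$. In particular, \eqref{eq:w} has at most one solution.

\medskip
\textsc{Step 3.} Let $w_1$ and $w_2$ be the upper and lower limits of $T^au_T/A$ as $T\to\infty$. By~\eqref{eq:order} and Lemma~\ref{lm:M}(ii), they are positive, Lipschitz, and belong to $\cV$. On $\cS_0$, write
\[
T^aH_T=T^ag_T+\rho\int_0^{T/2}T^aP_{T-t}u_t\,dt+\rho\int_0^{T/2}P_t\big(T^au_{T-t}\big)\,dt.
\]
At a fixed point of $\cS_0$, the first integrand is at most $C\|u_t\|$. So the first two terms together converge to $AD$, by Lemma~\ref{lm:LLT}(i) and dominated convergence. In the last term, $T^au_{T-t}\le C$ by~\eqref{eq:order}, and $\int_0^\infty g_t\,dt<\infty$. Thus Fatou's lemma applies in both directions:
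\[
D+\rho\,\cU_0w_2\le\liminf_{T\to\infty}\frac{T^aH_T}A\le\limsup_{T\to\infty}\frac{T^aH_T}A\le D+\rho\,\cU_0w_1\quad\text{on }\cS_0.
\]
Lemma~\ref{lm:M}(iii) now yields~\eqref{eq:subsuper}. By Step~2, $w_1=w_2=:w$, and $w$ solves~\eqref{eq:w}. Consequently, $T^aH_T/A\to D+\rho\,\cU_0w$ on $\cS_0$. A second application of Lemma~\ref{lm:M}(iii) gives the first claim in (ii) and the uniform convergence $T^au_T\to Aw$. The latter is (i), since the optimal value equals $(\lambda_0+\rho/q)T-q^{-1}\ln u_T(\pi)$.

\medskip
\textsc{Step 4.} Let $k=d$. By Lemma~3.3 of \citet{JS26}, $\cM H(x)$ is the infimum of the lift of $H$ over the non-zero points of a budget set $\mathcal K(x)$ whose graph is a convex cone. Hence $\cM$ preserves convexity of lifts, as does $P_t$. So the Picard iterates started from $0$, the functions $u_T$, and $w$ have convex lifts. The function $D$ is strictly convex on $(0,\infty)^d$ and infinite elsewhere. Therefore $D+\rho\,\cU_0w$ has a unique minimiser over $\mathcal K(\pi)$, which completes the proof.
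\end{proof}

The next result justifies the name of the phase. For a strategy optimal at horizon $T$, let $\widehat\Pb_T$ have density proportional to $W(T)^\gamma$. This is the worst-case measure in the dual representation of $\mu^\gamma[\ln W(T)]$. Let $\Lambda_T$ be the length of the longest open subinterval of $[0,T]$ containing no trading time.

\begin{theorem}\label{th:gap}
In the setting of Theorem~\ref{th:poisson}, let $\rho<\rho_c$. There are $c\in(0,1)$ and $C$ such that, for all $T>0$, $n\ge0$, and $y>0$,
\[
\widehat\Pb_T[N(T)\ge n]\le(1-c)^n,\qquad\widehat\Pb_T[\Lambda_T<T-y]\le Cy^{-(k-3)/2}.
\]
\end{theorem}

\begin{proof}
The density of $\widehat\Pb_T$ on $\cH_n$ is $Z_n/Z_0$, with $Z_n$ from~\eqref{eq:Z}. On $\{\tau_n\le T\}$, write $t:=T-\tau_n$ and $\pi':=\pi(\tau_n)$. Then
\[
\widehat\Pb_T[\eta_{n+1}>t\mid\cH_n]=\frac{g_t(\pi')}{H_t(\pi')},\qquad
\widehat\Pb_T[\eta_{n+1}\in dx\mid\cH_n]=\frac{\rho P_xu_{t-x}(\pi')}{H_t(\pi')}\,dx,\quad x\le t.
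\]
Since $\pi'$ is a minimiser, $g_t(\pi')\le H_t(\pi')\le\|u_t\|$, and all three quantities are of order $(1+t)^{-a}$. So the first probability is at least some $c\in(0,1)$, which gives the bound for $N(T)$.

Next, $\min_{i\in I}\pi_i'$ is bounded away from $0$ for large $t$. Otherwise, \eqref{eq:liminf} and the limit of $t^aH_t$ found above would make $t^aH_t(\pi')$ unbounded, because $D=\infty$ when a core weight vanishes. For bounded $t$ we may use $g_x\le e^{Cx}$. In both cases, $g_x(\pi')\le C(1+x)^{-a}$ for all $x\le t$. By~\eqref{eq:order}, the conditional density above is thus at most
\[
C(1+t)^a(1+x)^{-a}(1+t-x)^{-a}\le C\big(1+\min(x,t-x)\big)^{-a}.
\]
Put $\Delta_n:=\min(\eta_n,T-\tau_n)1_{\{\tau_n\le T\}}$ for $n\ge1$. Then $\widehat\Pb_T[\Delta_n>y]\le C(1-c)^{n-1}y^{1-a}$.

If $j\le N(T)$ is the first index with $\eta_j\ge T-\tau_j$, then $T-\eta_j=\sum_{n\le j}\Delta_n$. If there is no such index, then $\tau_{N(T)}=\sum_n\Delta_n$. Either way, $T-\Lambda_T\le\sum_n\Delta_n$. Hence
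\[
\widehat\Pb_T[\Lambda_T<T-y]\le\sum_{n\ge1}\widehat\Pb_T\Big[\Delta_n>\frac y{n(n+1)}\Big]\le Cy^{1-a}.\qedhere
\]
\end{proof}

\begin{remark}
Theorems~\ref{th:frozen} and~\ref{th:gap} are controlled counterparts of the description of the delocalised phase of pinning models, see \citet[Chapter~2]{Gia07}. We make no claim about finite-horizon asymptotics for $\rho\ge\rho_c$.
\end{remark}

\section{Markets with a liquid segment}\label{S:liquid}

So far, a freeze stops all trading. We now show, for Black--Scholes prices, that the transition persists when part of the market stays open. Let $r(t)=\alpha t+\Sigma^{1/2}B(t)$, where $B$ is a standard Brownian motion. Condition ($\mathcal A4$) says that $\Sigma$ is positive definite on $\one^\perp$.

Assets $1,\dots,d_0$, with $1\le d_0<d$, form a liquid account. Its weights $p(t)$ lie in the corresponding face $\cS'$ of $\cS$ and may be changed at any time without cost. On $[\tau_n,\tau_{n+1})$, they are a progressively measurable function of $\cH_n$ and the subsequent prices. The log-return of the account satisfies
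\[
dr_0^p=\langle p,dr\rangle+\mathfrak e(p)\,dt,\qquad\mathfrak e(p):=\frac12\Big(\sum_ip_i\Sigma_{ii}-\langle p,\Sigma p\rangle\Big).
\]
At the Poisson times, capital may be moved between this account and the assets $j>d_0$ at proportional costs, as in Section~\ref{S:prelim}. The weights are now $\pi=(\pi_0,\pi_{d_0+1},\dots,\pi_d)$.

Each constant $p$ defines a market satisfying ($\mathcal A1$)--($\mathcal A4$). With $\theta:=\pi_0p+\sum_{j>d_0}\pi_je_j$, where $e_j$ are the vertices of $\cS$, the best of their buy-and-hold rates is
\begin{equation}\label{eq:lambda0liq}
\lambda_0:=\max_{p,\pi}\Big(\langle\theta,\alpha\rangle+\frac\gamma2\langle\theta,\Sigma\theta\rangle+\pi_0\,\mathfrak e(p)\Big).
\end{equation}
The last term is the perspective of a concave function, so the objective is strictly concave in $\theta$. Hence the optimal $\theta^*$ and $\pi^*$ are unique. Let $k$ be the number of positive coordinates of $\pi^*$. The liquid account thus counts as one asset.

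\begin{theorem}\label{th:liquid}
In the market just described, $\sup_\Pi J(\Pi,\pi)\le\lambda_0+\rho/q$. If $k\ge4$, equality holds for all sufficiently small $\rho$. If $k\le3$, the inequality is strict for every $\rho>0$.
\end{theorem}

\begin{proof}
Let $\Q$ be the law under which $r$ has drift $\alpha+\gamma\Sigma\theta^*$. Let $\varphi(p):=\langle p,\alpha+\gamma\Sigma\theta^*\rangle+\mathfrak e(p)$ be the $\Q$-growth rate of the account. At a maximiser $(p^*,\pi^*)$, the $p$-gradient of the objective in~\eqref{eq:lambda0liq} is $\pi_0^*\nabla\varphi(p^*)$. So $p^*$ maximises the concave function $\varphi$ on $\cS'$ if $\pi_0^*>0$. If $\pi_0^*=0$, then $p^*$ is arbitrary, and we choose it with this property.

The market with constant $p^*$ has rate $\lambda_0$ and a core of size $k$, and $\Q$ is its measure from Section~\ref{S:general}. We use its process $Y$. If $k\ge4$, Theorem~\ref{th:poisson} shows that $\lambda_0+\rho/q$ is attainable for small $\rho$. It remains to prove the upper bounds for arbitrary policies $p(\cdot)$.

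By It\^o's formula, $\Xi:=\exp(r_0^p-r_0^{p^*})$ has relative drift $\langle\nabla\varphi(p^*),p-p^*\rangle\le0$ under $\Q$. So $\Xi$ is a positive $\Q$-supermartingale with $\Xi(0)=1$. Put $\Phi(y):=(\sum_ie^{y_i})^\gamma$. For any post-trade weights, the analogue of $g_t$ under the policy $p(\cdot)$ is
\[
g_t^p:=\E_\Q\Big[\Big(\pi_0\Xi(t)e^{Y_0(t)}+\sum_{j>d_0}\pi_je^{Y_j(t)}\Big)^\gamma\Big]\ge\E_\Q\big[(1+\Xi(t))^\gamma\,\Phi(Y(t))\big].
\]
We have $\E_\Q[\ln(1+\Xi(t))]\le\ln2$, and $\E_\Q[\max_iY_i(t)]\le C\sqrt t$ by~\eqref{eq:drift}. Jensen's inequality gives $g_t^p\ge ce^{-C\sqrt t}$. Hence $\E[X(T)]\ge ce^{-\rho T-C\sqrt T}$, and $J\le\lambda_0+\rho/q$ by~\eqref{eq:JX}.

Now let $k\le3$. By Lemma~\ref{lm:LLT}(ii), $\E_\Q[\Phi(Y(t))]\ge c(1+t)^{-a}$. The core part of $Y(t)$ has a Gaussian density bounded by $Ct^{-a}$. So~\eqref{eq:dom} gives $\E_\Q[\Phi(y+Y(t))]\le C(1+t)^{-a}$, uniformly over $y$ in the state space of $Y$. Let $T_\beta$ be the first time $\Xi$ reaches a level $\beta>1$, so that $\Q[T_\beta<\infty]\le1/\beta$. For $f>0$, the strong Markov property yields
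\[
\int_0^\infty e^{-ft}g_t^p\,dt\ge(1+\beta)^\gamma\,\E_\Q\int_0^{T_\beta}e^{-ft}\Phi(Y(t))\,dt\ge(1+\beta)^\gamma\Big(c-\frac C\beta\Big)\nu(f),
\]
uniformly over weights and policies. Fix $\beta$ so that the last bracket is positive. Since $\nu(f)\to\infty$ as $f\downarrow0$, there is $f>0$ for which the right-hand side is at least $1/\rho$.

Put $z:=\rho-f$ and $M_n:=e^{z\tau_n}X(\tau_n-)$. For every strategy,
\[
\E[M_{n+1}]=\rho\,\E\int_{\tau_n}^{\tau_{n+1}}e^{zt}X(t)\,dt\ge\E[M_n]\ge\dots\ge M_0=1.
\]
Thus $\int_0^\infty e^{zt}\E[X(t)]\,dt=\infty$. The first bound in~\eqref{eq:apriori} still holds, as all weights are bounded. As in Step~1 of the proof of Theorem~\ref{th:value}, we conclude that $J\le\lambda_0+(\rho-f)/q$.
\end{proof}

In particular, in this setting a frozen phase requires at least three illiquid assets. Our results assume that the illiquid assets share one clock; separate clocks are not covered.

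\section{Examples}\label{S:examples}

We give two Black--Scholes markets with Poisson trading times in which the core is explicit.

\begin{example}[A bank account and independent stocks]\label{ex:bank}
Take a bank account with rate $r_0$ and $d-1$ independent stocks with log-drifts $\alpha_i>r_0$ and volatilities $\sigma_i>0$. Suppose that $q>\sum_i(\alpha_i-r_0)/\sigma_i^2$. Then the stock weights are $\pi_i^*=(\alpha_i-r_0)/(q\sigma_i^2)$, and $k=d$. With three or more stocks, and for any cost rates, all sufficiently small $\rho$ satisfy
\[
\lambda=r_0+\frac1q\Big(\rho+\sum_i\frac{(\alpha_i-r_0)^2}{2\sigma_i^2}\Big).
\]
With one or two stocks, $\lambda$ is strictly smaller than this expression for every $\rho>0$.
\end{example}

\begin{example}[Large exchangeable markets]\label{ex:large}
Let $r_i(t)=\alpha t+\sigma_0B_0(t)+\sigma B_i(t)$, $i=1,\dots,d$, with independent Brownian motions, $\sigma>0$, and $d\ge4$. By symmetry, $\pi^*=\one/d$ and $k=d$. Also, $\lambda_0=\alpha-\frac q2(\sigma_0^2+\sigma^2/d)$. The process $Y$ is independent of $\langle\pi^*,r\rangle$, so
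\[
g_t^{(d)}:=g_t(\pi^*)=\E\big[\Theta_d(t)^{-q}\big],
\]
where $\Theta_d(t)\ge1$ is the ratio of the arithmetic to the geometric mean of $e^{\sigma B_i(t)}$, $i\le d$. Without costs, symmetry and convexity give $1/\rho_c=\int_0^\infty g_t^{(d)}dt$. This integral decreases continuously from $\infty$ to $0$ as $q$ increases. So, without costs, every fixed intensity lies in the frozen phase once risk aversion exceeds a threshold.

Now fix $q$ and $\bar c<1$, and let $d\to\infty$. We claim that
\begin{equation}\label{eq:large}
\rho_c\to\rho_\infty:=\frac{q\sigma^2}2,\qquad\lambda-\lambda_0\to\min\Big(\frac\rho q,\frac{\sigma^2}2\Big).
\end{equation}
The Merton value with free continuous trading is $\lambda_0+\frac{\sigma^2}2(1-\frac1d)$, and it bounds $\lambda$. Together with Theorem~\ref{th:poisson}, this gives both upper bounds.

For the lower bounds, the law of large numbers yields $g_t^{(d)}\to e^{-\rho_\infty t}$. By the inequality of arithmetic and geometric means, $\Theta_d(t)$ is at least the geometric mean of the same ratios over all four-element subsets of the assets. H\"older's inequality then gives the integrable majorant $g_t^{(d)}\le g_t^{(4)}\le C(1+t)^{-3/2}$.

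Fix $z\le\rho$ with $z<\rho_\infty$. Consider an investor who ignores all opportunities for a time $b$ after each one that is used. This produces a renewal clock with waiting times distributed as $b+\eta_1$. By~\eqref{eq:kappa} and dominated convergence, its eigenvalue satisfies
\[
\kappa(z)\le K\int_b^\infty\rho e^{-\rho(t-b)}e^{zt}g_t^{(d)}\,dt\ \longrightarrow\ \frac{K\rho\,e^{-(\rho_\infty-z)b}}{\rho+\rho_\infty-z},\qquad d\to\infty.
\]
The limit is below $1$ for large $b$. So Theorem~\ref{th:value} gives $\lambda\ge\lambda_0+z/q$ for all large $d$. If $\rho<\rho_\infty$, we may take $z=\rho$, and then $\rho\le\rho_c$ for all large $d$. This proves~\eqref{eq:large}.

Thus, in a large market of this kind, either~\eqref{eq:main} holds exactly, or both frictions are asymptotically free. For idiosyncratic volatility $\sigma=0.4$ per year and relative risk aversion $1-\gamma=5$, the dividing intensity is $\rho_\infty=0.32$, or about one opportunity every three years.
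\end{example}

\end{document}
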